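\documentclass[10pt]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\tv}{d_{\rm TV}}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Gaussian Approximation in Sum-Products of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a normalized sum of $m$ independent products of $N$ real Gaussian $n\times n$ matrices is close in total variation to one Gaussian matrix. For $n\to\infty$ and arbitrary $m\ge1$, $N\ge2$, the distance for a $p\times q$ block tends to $0$ if $pq\delta^2\to0$ and to $1$ if $pq\delta^2\to\infty$. Here $\delta$ is the fluctuation scale of the random energy model that Huang and Hanin attached to this ensemble. When $p,q\to\infty$ we also compute the limiting distance in the critical window. Depending on the temperature, it is built from a Gaussian variable, a Poisson process or a constant. For the whole matrix with $N\sim g\,n\log n$, the critical number of summands is $n^{2+2g+o(1)}$ if $0<g\le1$ and $n^{(1+\sqrt g)^2+o(1)}$ if $g\ge1$.
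\end{abstract}

\section{Introduction}

Let $X_{ij}$ be independent $n\times n$ matrices with i.i.d.\ $\cN(0,n^{-1})$ entries, and form the sum-product
\[
X:=\frac1{\sqrt m}\sum_{i\le m}X_{iN}\cdots X_{i1}.
\]
Huang and Hanin \cite{HH} estimated the top singular value of $X$ through a random energy model (REM). Its partition function and inverse temperature are
\[
\cZ:=\frac1m\sum_{i\le m}\zeta_i,\qquad \beta:=\sqrt{\frac{2\gamma}{\log m}},\qquad\text{where }\gamma:=\frac{N-1}{n}.
\]
The weights $\zeta_i$ are i.i.d.\ copies of $\zeta$, a product of $N-1$ independent $\chi^2_n/n$ variables. This model freezes at $\beta=\sqrt2$.

For fixed $n$ and $N$, the central limit theorem turns $X$ into a Gaussian matrix as $m\to\infty$. We ask how many summands this takes when $n$ and $N$ grow, and how much of $X$ looks Gaussian when there are fewer. Let $X^{[p,q]}$ be the top-left $p\times q$ block of $X$, let $G$ be a $p\times q$ matrix of i.i.d.\ $\cN(0,1)$ entries, and put
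\[
D_{p,q}:=\tv\big(\sqrt n\,X^{[p,q]},\,G\big).
\]
Since $X^\top$ has the law of $X$, we may take $q\le p$. \emph{Throughout, $n\to\infty$, and $m\ge1$, $N\ge2$ and $1\le q\le p\le n$ are arbitrary functions of $n$.}

The answer is expressed through a truncated standard deviation of $\cZ$. Let $\delta>0$ be the solution of
\begin{equation}\label{eq:delta}
m\delta^2=\E\min\big\{(\zeta-1)^2,\ (1+m\delta)|\zeta-1|\big\}.
\end{equation}
It exists and is unique, because the right side divided by $\delta^2$ decreases strictly from $\infty$ to $0$. Since $\E|\zeta-1|\le2$, we have $\delta\le3$. Our first result says that Gaussian blocks can have up to about $\delta^{-2}$ entries, whatever their shape.

\begin{theorem}[Size of the Gaussian blocks]\label{thm:threshold}
\leavevmode
\begin{enumerate}
\item[(i)] If $pq\delta^2\to0$, then $D_{p,q}\to0$.
\item[(ii)] If $pq\delta^2\to\infty$, then $D_{p,q}\to1$.
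\end{enumerate}
\end{theorem}

The second result gives the limit between these two cases. Let $\xi=(\xi_k)_{k\ge1}$ be i.i.d.\ $\cN(0,1)$ variables, with distribution function $\Phi$.

\begin{theorem}[Critical window]\label{thm:window}
Suppose that $q\to\infty$, $\sqrt{pq}\,\delta\to t\in(0,\infty)$ and $\gamma\to\gamma_*\in[0,\infty]$. If $\gamma_*=\infty$, suppose also that $\beta\to\beta_*$; necessarily $\beta_*\le\sqrt2$. Then
\begin{equation}\label{eq:profile}
D_{p,q}\ \longrightarrow\ \tv\bigg(\Big(\xi_k+\frac{t^kP_k}{\sqrt{2k}}\Big)_{k\ge1},\ (\xi_k)_{k\ge1}\bigg),
\end{equation}
where $(P_k)_{k\ge1}$ is independent of $\xi$ and is distributed as follows.
\begin{enumerate}
\item[(i)] If $\gamma_*<\infty$, or if $\gamma_*=\infty$ and $\beta_*\le1/\sqrt2$, then
\[
P_1\sim\cN(0,1-2v),\qquad P_2=v:=\frac{e^{2\gamma_*}-e^{-\gamma_*}}{3(e^{2\gamma_*}-1)},\qquad P_k=0\quad(k\ge3).
\]
Here $v=1/2$ at $\gamma_*=0$ and $v=1/3$ at $\gamma_*=\infty$.
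\item[(ii)] If $\gamma_*=\infty$ and $1/\sqrt2<\beta_*<\sqrt2$, put $\alpha:=\sqrt2/\beta_*$ and $c_\alpha:=(\alpha-1)(2-\alpha)/\E|\xi_1|^{2\alpha}$. Let $(y_j)$ be a Poisson process on $(0,\infty)$ with intensity $c_\alpha y^{-1-\alpha}dy$. Then
\[
P_1=\lim_{\epsilon\downarrow0}\Big(\sum_{y_j>\epsilon}y_j-\frac{c_\alpha\epsilon^{1-\alpha}}{\alpha-1}\Big),\qquad P_k=\sum_jy_j^k\quad(k\ge2).
\]
\item[(iii)] If $\gamma_*=\infty$ and $\beta_*=\sqrt2$, then $P_1=-1$ and $P_k=0$ for $k\ge2$.
\end{enumerate}
\end{theorem}

Every sequence of parameters with $q\to\infty$ and $pq\delta^2\asymp1$ has a subsequence covered by this theorem.

\begin{remark}[The value of $\delta$]\label{rem:delta}
The following estimates are proved in Sections \ref{sec:shallow} and \ref{sec:deep}. If $\gamma=O(1)$, then $\delta^2\asymp\gamma/m$, and $\delta^2\sim(e^{2\gamma}-1)/m$ when $\gamma/m\to0$. Now let $\gamma\to\infty$, and put $\mu:=\E[\zeta\log\zeta]=\gamma(1+O(n^{-1}))$. Then $\delta\to0$ if and only if $(\log m-\mu)/\sqrt\gamma\to\infty$. If this holds and $\beta\to\beta_*$, then
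\begin{equation}\label{eq:deltaasym}
\begin{cases}
\delta^2\sim(1+2/n)^{N-1}/m&\text{if }\beta_*<1/\sqrt2,\\
\log(1/\delta)\sim\big(\sqrt{\log m}-\sqrt\mu\,\big)^2&\text{if }1/\sqrt2\le\beta_*\le\sqrt2.
\end{cases}
\end{equation}
If moreover $1/\sqrt2<\beta_*<\sqrt2$ and $\gamma=o(n)$, then
\begin{equation}\label{eq:deltasharp}
\delta\sim\big((\alpha-1)(2-\alpha)\sqrt{4\pi\gamma}\,\big)^{-\beta/\sqrt2}\,e^{-(\sqrt{\log m}-\sqrt\gamma)^2}.
\end{equation}
This always applies in Theorem \ref{thm:window}(ii), where \eqref{eq:deltaasym} forces $\gamma=O(\log n)$.
\end{remark}

Taking $p=q=n$ answers the question for the whole matrix.

\begin{corollary}[Number of summands needed]\label{cor:whole}
\leavevmode
\begin{enumerate}
\item[(i)] Let $N=O(n)$. Then $D_{n,n}\to0$ if $m/(nN)\to\infty$, and $D_{n,n}\to1$ if $m/(nN)\to0$.
\item[(ii)] Let $\gamma/\log n\to g\in(0,\infty)$ and $\log m/\log n\to a\in[0,\infty]$. Then $D_{n,n}\to0$ if $a>a_*(g)$, and $D_{n,n}\to1$ if $a<a_*(g)$, where
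\[
a_*(g):=\begin{cases}2+2g&\text{if }g\le1,\\(1+\sqrt g)^2&\text{if }g\ge1.\end{cases}
\]
\item[(iii)] Let $\gamma/\log n\to\infty$ and $(\log m-\mu)/\sqrt{\gamma\log n}\to a\in\R$. Then $D_{n,n}\to0$ if $a>2$, and $D_{n,n}\to1$ if $a<2$.
\end{enumerate}
\end{corollary}

When $D_{n,n}\to0$, every limit law for a real Gaussian matrix transfers to $X$, including those for its largest and smallest singular values. The way Gaussianity is lost depends on the temperature.

\medskip\noindent
\textbf{Bounded $\gamma$, or high temperature with $\beta_*\le1/\sqrt2$.}
No single product is visible. Only the first two coordinates in \eqref{eq:profile} carry information; they correspond to the Schatten $2$- and $4$-norms of the block. For $N=o(n)$ the limit is $2\Phi(\tau/4)-1$, where $\tau=\lim pq(N-1)/(nm)$.

\medskip\noindent
\textbf{Intermediate temperature with $1/\sqrt2<\beta_*<\sqrt2$.}
The largest products act as a Poisson family of rank-one spikes, and every coordinate in \eqref{eq:profile} is shifted. The shifted law has a singular part of mass $\P(t\max_jy_j\ge1)=1-e^{-c_\alpha t^\alpha/\alpha}$. The variance of $\cZ$ gives the wrong threshold here. It would predict the exponent $2+2g$ for all $g$, and this exceeds $a_*(g)$ when $g>1$.

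\medskip\noindent
\textbf{The freezing point $\beta_*=\sqrt2$ and beyond.}
In the critical window, the spikes are invisible again. A fraction $\delta$ of the variance of $X$ comes from products too rare to occur among $m$ samples, and only this deficit can be detected. The limit is $2\Phi(t/\sqrt8)-1$. If $\gamma\to\infty$ and $\beta_*>\sqrt2$, then $D_{p,q}\to1$ as soon as $pq\to\infty$.

\paragraph{Related works.}
The estimates of \cite{HH} concern $\|X\theta\|$ for a fixed vector $\theta$, and the top singular value of $X$ up to a factor that is at least polynomial in $n$. For fixed $m$ and $N$, global spectral laws are studied in \cite{KT}. The following work is closest to our question.
\begin{itemize}
\item Li and Woodruff \cite{LW} show that a single $p\times q$ Gaussian product with inner dimensions $d_j\ge p$ is within total variation distance $C\sum_j\sqrt{pq/d_j}$ of a Gaussian matrix. They prove a converse of the same order for a fixed number of factors and $p\asymp q$. When $N=2$, our $X$ is such a product with $d_1=mn$, so that case of Corollary \ref{cor:whole}(i) is essentially theirs. We know of no total variation threshold for sums of longer products.
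\item For $p\times q$ blocks of a Haar orthogonal matrix, the threshold is $pq\asymp n$ \cite{JM}. For the comparison of Wishart and GOE matrices, the critical window is computed in \cite{RR}. Both windows are described by a shift of one Gaussian variable, in contrast with Theorem \ref{thm:window}(ii).
\item Onatski, Moreira and Hallin \cite{OMH} find the limiting likelihood ratio for a covariance matrix with finitely many subcritical spikes, when $p\asymp q$. Banerjee and Ma \cite{BM} expand such likelihood ratios in signed cycles. Tests against dense alternatives are studied in \cite{CM,HPT}. We need a version of these results that allows a dense part, infinitely many random spikes and any ratio $p/q\ge1$, and we prove it in Section \ref{sec:reduction}.
\end{itemize}
Earlier work on the fluctuations of the REM is discussed in Section \ref{sec:literature}.

\paragraph{Proof techniques.}
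There are three steps. First, the block is conditionally Gaussian, with a covariance matrix $W$ that is a matrix-valued version of $\cZ$. We express the limiting distance through the traces of powers of $W-I$. This uses the idea of small subgraph conditioning \cite{Janson,BM}, with a second moment computed from zonal polynomials. Second, we find the tail of $\zeta$ by exponential tilting and log-concavity, which needs no relation between $m$, $N$ and $n$. Third, we pass from the scalar model to $W$. For bounded $\gamma$ this follows from exchangeability. For $\gamma\to\infty$ each summand of $W$ is nearly of rank one, and we recover its size from one diagonal entry by deconvolution.

\paragraph{Organization.}
Section \ref{sec:reduction} reduces the problem to the spectrum of $W$. Section \ref{sec:REM} states two limit theorems for this spectrum, which are proved in Sections \ref{sec:shallow} and \ref{sec:deep}. Section \ref{sec:main} deduces the main results.

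\section{Reduction to a random covariance matrix}\label{sec:reduction}

Put $L:=N-1$ and $B_i:=X_{iL}\cdots X_{i1}$. Let $M_i$ be the top-left $q\times q$ block of $B_i^\top B_i$, and define
\[
W:=\frac1m\sum_{i\le m}M_i,\qquad H:=\sqrt{p/q}\,(W-I).
\]
Given the $B_i$, the rows of $\sqrt nX^{[p,q]}$ are i.i.d.\ $\cN(0,W)$; the case $q=1$ is used in \cite{HH}. Hence
\[
D_{p,q}=\tv(GW^{1/2},G),
\]
with $G$ independent of $W$. The matrices $M_i$ and $W$ are \emph{invariant}, meaning that their laws are unchanged by conjugation with an orthogonal matrix. We write $H=H_+-H_-$ for the decomposition into positive and negative parts, $\|\cdot\|$ for the operator norm, and $\Rightarrow$ for convergence in law. Sequence spaces carry the product topology.

In the rest of this section, $W$ may be any positive definite matrix, with $H$ defined as above.

\begin{proposition}\label{prop:mixture}
Let $p\ge q\to\infty$ and let $W$ be invariant. Suppose that $(\tr H^k)_{k\ge1}\Rightarrow(h_k)_{k\ge1}$ and that $\|H_-\|\to0$ in probability. Put $\theta_k:=h_k/\sqrt{2k}$, with $\theta$ independent of $\xi$. Then
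\[
\tv(GW^{1/2},G)\to\tv(\xi+\theta,\xi).
\]
\end{proposition}

The proof rests on two lemmas for deterministic $H$. For a polynomial $F$ in the entries of a $p\times q$ matrix $Y$, let ${:}F{:}$ be its Wick ordering: in each monomial, every power of an entry is replaced by the monic Hermite polynomial of the same degree. Define
\[
T_k(Y):=(2k)^{-1/2}(pq)^{-k/2}\,{:}\tr(Y^\top Y)^k{:}\,,\qquad T:=(T_k)_{k\ge1}.
\]
These statistics play the role of the signed cycles of \cite{BM}. Wick ordering commutes with orthogonal changes of variables, so $T(YU)=T(Y)$ for orthogonal $U$.

\begin{lemma}\label{lem:clt}
Let $p\ge q\to\infty$, and let $H$ be deterministic with $\tr H^k\to h_k$ for every $k\ge1$. Then $T(GW^{1/2})\Rightarrow\xi+\theta$.
\end{lemma}

\begin{proof}
Put $Y=GW^{1/2}$ and $A=W-I$. The entries of $Y$ have covariance $I+\Gamma$, where $\Gamma=I_p\otimes A$. We compute $\E\prod_a(pq)^{-k_a/2}{:}\tr(Y^\top Y)^{k_a}{:}$ from the generating function
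\[
\E\prod_ae^{\langle s_a,Y\rangle-|s_a|^2/2}=\exp\Big(\frac12\sum_a\langle s_a,\Gamma s_a\rangle+\sum_{a<b}\langle s_a,(I+\Gamma)s_b\rangle\Big).
\]
Let $K=\sum_ak_a$. The moment is a sum over perfect matchings $\pi$ of the $2K$ factors $Y_{ij}$, in which each pair is either \emph{plain} (weight $I$) or \emph{marked} (weight $\Gamma$). A plain pair must join two different traces.

Let $\mathsf r$ and $\mathsf c$ be the matchings that join neighbouring factors of a trace sharing a row index and a column index, respectively. Each loop of $\pi\cup\mathsf r$ contributes $p$. A loop of $\pi\cup\mathsf c$ with $j$ marked pairs contributes $\tr A^j$, which is $q$ for $j=0$ and $(q/p)^{j/2}\tr H^j$ otherwise. Let $e$ count the marked pairs, $F$ the row loops, and $F'$ the column loops without marked pairs. The term equals
\[
p^{F-(K+e)/2}\,q^{F'-(K-e)/2}
\]
times a product of traces $\tr H^j$ with $j\ge1$, which is bounded.

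If a loop contains only one pair of $\pi$, that pair lies inside one trace and is therefore marked. It follows that $F\le(K+e)/2$ and $F'\le(K-e)/2$. The term tends to zero unless both are equalities. In that case every marked pair belongs to $\mathsf r$, and both loops through any plain pair consist of exactly two plain pairs.

Thus, if $\{x,y\}$ is a plain pair, so are $\{\mathsf rx,\mathsf ry\}$ and $\{\mathsf cx,\mathsf cy\}$. A trace of order $k$ that meets a plain pair is consequently matched in full with one other trace of order $k$. There are $2k$ such matchings, each of weight one. On every remaining trace $\pi=\mathsf r$, and its weight is $\tr H^k$. The moments therefore converge to those of independent $\cN(h_k,2k)$ variables.
\end{proof}

Let $U$ be a Haar orthogonal $q\times q$ matrix, and let $\cL_H$ be the density of the law of $G(UWU^\top)^{1/2}$ with respect to that of $G$. We use two classical formulas \cite[Ch.~7]{Muirhead}, \cite[Ch.~VII]{Macdonald}. For symmetric $A,B$ with $\|A\|\|B\|<1$,
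\begin{align}
\E\det(I-AUBU^\top)^{-p/2}&=\sum_{d\ge0}\ \sum_{\kappa\vdash d}\frac{(p/2)_\kappa\,C_\kappa(A)C_\kappa(B)}{d!\,C_\kappa(I)},\label{eq:zonal}\\
\E\det(I-AUBU^\top)^{-q/2}&=\exp\sum_{k\ge1}\frac{\tr A^k\,\tr B^k}{2k}.\label{eq:cauchy}
\end{align}
Here $\kappa$ runs over partitions with at most $q$ parts, the zonal polynomial $C_\kappa$ is homogeneous of degree $d$ with $C_\kappa(I)>0$, and $(a)_\kappa=\prod_{(i,j)\in\kappa}(a+j-1-\frac{i-1}2)$. Formula \eqref{eq:cauchy} is \eqref{eq:zonal} at $p=q$, summed by the Cauchy identity for zonal polynomials.

\begin{lemma}\label{lem:second}
In the setting of Lemma \ref{lem:clt}, suppose that $\limsup\|H\|<1$ and $\|H_-\|\to0$. Then $\E\cL_H(G)^2\to\exp\sum_k\theta_k^2$.
\end{lemma}

\begin{proof}
Put $c=q/p$ and $H'=UHU^\top$. A Gaussian integration gives $\E\cL_H(G)^2=F(1)$, where
\[
F(z):=\E\det(I-zcHH')^{-p/2}.
\]
All terms in the expansion \eqref{eq:zonal} of $F$ are nonnegative for $z>0$, and $c^d(p/2)_\kappa/(q/2)_\kappa\to1$ for each fixed $\kappa\vdash d$. By \eqref{eq:cauchy}, the Taylor coefficients of $F$ converge to those of $\exp\sum_k\theta_k^2z^k$. It remains to bound $F(z)$ for some fixed $z>1$. For $z$ close to $1$, the matrix $\sqrt zH$ satisfies the same hypotheses on traces and norms. So it suffices to show that these hypotheses imply $F(1)=O(1)$.

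Choose $r<1<s$ with $sr^2<1$ and $\|H\|\le r$ for large $n$. Let $\ell_a(Q):=-a^{-1}\log\det(I-aQ)$, so that $F(1)=\E\exp(\frac q2\ell_c(HH'))$. Put
\[
\varphi(Q):=\ell_c(Q)-\ell_s(Q)=\sum_{k\ge2}\frac{c^{k-1}-s^{k-1}}k\,\tr Q^k.
\]
The matrix $H_+H'$ has real eigenvalues, and $a\mapsto-a^{-1}\log(1-a\lambda)$ is nondecreasing for real $\lambda$. Hence $\varphi(H_+H')\le0$. A telescoping sum gives, for $k\ge2$,
\[
\big|\tr(HH')^k-\tr(H_+H')^k\big|\le k\,r^{2(k-2)}\,\|H_-H'\|_F\|HH'\|_F.
\]
With $C_1=s/(1-sr^2)$ and any $\eta>0$, we obtain
\[
\varphi(HH')\le C_1\|H_-H'\|_F\|HH'\|_F\le\tr(RH'^2),\qquad R:=C_1(\eta H^2+\eta^{-1}H_-^2).
\]
Let $s'=s/(s-1)$. Since $\|H_-\|\to0$, we can fix $\eta$ so that $s'\|R\|\le1$ for large $n$. Apply H\"older's inequality, and then $e^\lambda\le(1-\lambda)^{-1}$ to the eigenvalues of $s'RH'^2$, which lie in $[0,r^2]$:
\[
F(1)\le\big(\E\det(I-sHH')^{-q/2}\big)^{1/s}\big(\E\det(I-s'RH'^2)^{-q/2}\big)^{1/s'}.
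\]
Both factors are bounded by \eqref{eq:cauchy}, because $\tr H$, $\tr H^2$ and $\tr R$ are bounded.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixture}]
By Skorokhod's theorem we may realize the spectra so that $\tr H^k\to h_k$ and $\|H_-\|\to0$ almost surely. Let $\E'$ denote the expectation over the spectra. Lemma \ref{lem:clt} gives $T(GW^{1/2})\Rightarrow\xi+\theta$ and $T(G)\Rightarrow\xi$. Total variation is lower semicontinuous under weak convergence, so the lower bound follows.

For the upper bound, let $\cS=\{\limsup\|H\|<1\}$. On $\cS$ the sequence $\theta_k$ decays geometrically, and the conditional law of $\xi+\theta$ has density $\Psi_\theta(y)=\exp\sum_k(\theta_ky_k-\theta_k^2/2)$ with respect to that of $\xi$.

Off $\cS$ we have $h_{2k}\ge1$ for all $k$. Consider the statistic $\sum_{k\le K}y_{2k}/\sqrt{4k}$. Given $\theta$, it has variance $\sigma_K=\sum_{k\le K}(4k)^{-1}\to\infty$. Its mean is $0$ for $y=\xi$ and at least $\sigma_K$ for $y=\xi+\theta$. The statistic does not depend on $\theta$, so this whole part of the mixture is singular. Therefore
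\[
\tv(\xi+\theta,\xi)=\E\big(1-\E'[\ind_\cS\Psi_\theta(\xi)]\big)_+.
\]

Let $g_{K,\theta}(y)=\min\{K,\exp\sum_{k\le K}(\theta_ky_k-\theta_k^2/2)\}$, which is bounded and continuous. On $\cS$, expand the square below. Lemma \ref{lem:second} treats $\E\cL_H(G)^2$, and Lemma \ref{lem:clt} treats the other two terms:
\[
\E\big(\cL_H(G)-g_{K,\theta}(T(G))\big)^2\ \to\ \E\big(\Psi_\theta(\xi)-g_{K,\theta}(\xi)\big)^2=:\epsilon_K(\theta)^2.
\]
Here $\epsilon_K(\theta)\to0$ as $K\to\infty$. Fix $\epsilon>0$ and let $\cS'=\cS\cap\{\epsilon_K(\theta)\le\epsilon\}$. By invariance,
\[
\tv(GW^{1/2},G)=\E(1-\E'\cL_H(G))_+\le\E(1-\E'[\ind_{\cS'}\cL_H(G)])_+.
\]
Since $\E|\cL_H(G)-g_{K,\theta}(T(G))|\le1+K$, Fatou's lemma bounds the upper limit of the right side by
\[
\E\big(1-\E'[\ind_{\cS'}g_{K,\theta}(\xi)]\big)_++\epsilon\ \le\ \tv(\xi+\theta,\xi)+2\epsilon+\P(\cS\setminus\cS').
\]
Let $K\to\infty$ and then $\epsilon\to0$.
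\end{proof}

To prove that the distance tends to one, a single entry of $W$ is enough.

\begin{lemma}\label{lem:test}
Let $1\le q\le p$ with $p\to\infty$, and let $W$ be invariant. If $\sqrt{pq}\,|W_{11}-1|\to\infty$ in probability, then $\tv(GW^{1/2},G)\to1$.
\end{lemma}

\begin{proof}
Put $h=\tr H^2$. Given the spectrum, $\sqrt{pq}(W_{11}-1)=qH_{11}$ has second moment $\frac q{q+2}((\tr H)^2+2h)$. Hence $|\tr H|+h\to\infty$ in probability. For a matrix $Y$ with rows $y_i$, define
\[
U_1=\frac{\|Y\|_F^2-pq}{\sqrt{pq}},\qquad U_2=\frac2{q(p-1)}\sum_{i<j}\big(\langle y_i,y_j\rangle^2-|y_i|^2-|y_j|^2+q\big).
\]
Take $Y=GW^{1/2}$ and condition on $W$. Note that $\tr W^2\le2q(1+h/p)$ and $\|W\|^2\le2(1+qh/p)$. The statistic $U_1$ has mean $\tr H$ and variance $2q^{-1}\tr W^2\le4(1+h/p)$. By \cite[eqs.~(8)--(9)]{CM}, $U_2$ has mean $h$ and variance
\[
\frac{p^2}{q^2}\Big(\frac{4[(\tr W^2)^2+\tr W^4]}{p(p-1)}+\frac8p\tr\big(W^2(W-I)^2\big)\Big)\le C\Big(1+h+\frac{h^2}p\Big).
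\]
Apply Chebyshev's inequality to $U_2$ when $h$ is large and to $U_1$ otherwise. This shows that $|U_1|+|U_2|\to\infty$ in probability. For $Y=G$, both statistics are tight.
\end{proof}

\section{Fluctuations of a matrix-valued REM}\label{sec:REM}

We return to the matrix $W$ of our model, and write $M=M_1$. For $k\le n$, let $M^{(j)}$ be the Gram matrix of the first $k$ columns of $X_{1j}\cdots X_{11}$. Polar decomposition and rotation invariance give
\begin{equation}\label{eq:chain}
M^{(0)}=I,\qquad M^{(j)}=(M^{(j-1)})^{1/2}S_j(M^{(j-1)})^{1/2},
\end{equation}
where the $nS_j$ are independent standard $k\times k$ Wishart matrices with $n$ degrees of freedom. The case $k=1$ shows that $M_{11}\overset d=\zeta$ and $W_{11}\overset d=\cZ$. Using also determinants in the case $k=2$, we get
\begin{equation}\label{eq:moments}
\E M=I,\qquad\E M_{11}^2=(1+2/n)^L,\qquad\E[M_{11}M_{22}-M_{12}^2]=(1-1/n)^L.
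\end{equation}

Put $V:=(W-I)/(q\delta)$, so that $H=\sqrt{pq}\,\delta\,V$. In view of Proposition \ref{prop:mixture}, our goal is
\begin{equation}\label{eq:goal}
(\tr V^k)_{k\ge1}\Rightarrow(P_k)_{k\ge1}\qquad\text{and}\qquad\|V_-\|\to0\text{ in probability},
\end{equation}
with $(P_k)$ as in Theorem \ref{thm:window}. We treat bounded and diverging $\gamma$ separately.

\begin{proposition}\label{prop:shallow}
Let $\gamma=O(1)$. Then $\delta^2\asymp\gamma/m$. Suppose also that $\gamma\to\gamma_*$ and $\delta\to0$. Then $m\delta^2\sim e^{2\gamma}-1$ and $(\cZ-1)/\delta\Rightarrow\cN(0,1)$, and \eqref{eq:goal} holds if $q\to\infty$.
\end{proposition}

\begin{proposition}\label{prop:deep}
Let $\gamma\to\infty$ and $(\log m-\mu)/\sqrt{2\gamma}\to z\in[-\infty,\infty]$.
\begin{enumerate}
\item[(i)] If $z<\infty$, then $\liminf\delta>0$ and $\cZ\to\Phi(z)$ in probability.
\item[(ii)] If $z=\infty$ and $\beta\to\beta_*$, then $\delta\to0$ and $\beta_*\le\sqrt2$. The estimates \eqref{eq:deltaasym} and \eqref{eq:deltasharp} hold in their stated ranges. The variable $(\cZ-1)/\delta$ converges in law to a limit with no atom at $0$, and \eqref{eq:goal} holds if $q\to\infty$.
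\end{enumerate}
\end{proposition}

\subsection{Related literature on REM fluctuations}\label{sec:literature}

Bovier, Kurkova and L\"owe \cite{BKL} showed that the fluctuations of the Gaussian REM change from normal to stable at half the critical inverse temperature. Analogous results for other random exponentials and for scalar sums of products appear in \cite{BBM,CrM}. The scalar statements above follow this known pattern. We prove them because the law of each factor of $\zeta$ changes with $n$, and because $\beta$ may approach either critical value at any speed.

The additional content is the matrix statement \eqref{eq:goal}. Its limit has a scalar part, a Gaussian part and a family of rank-one parts. These are the three components in the classification of invariant infinite Hermitian matrices by Olshanski and Vershik \cite{OV}. Their work suggested the normalization of $V$, although we do not use their theorem.

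\section{Proof of Proposition \ref{prop:shallow}: Bounded depth-to-width ratio}\label{sec:shallow}

We first record the moments of $\zeta$. Let $\Lambda(a):=\log\E\zeta^a$, and let $\P_a$ be the law with density $\zeta^ae^{-\Lambda(a)}$ with respect to $\P$. Note that $\mu=\Lambda'(1)$.

\begin{lemma}\label{lem:tilt}
For arbitrary $\gamma$, and uniformly for bounded $a$,
\[
\Lambda(a)=\gamma\big(a^2-a+O(n^{-1})\big),\quad\Lambda'(a)=\gamma\big(2a-1+O(n^{-1})\big),\quad\Lambda''(a)=2\gamma\big(1+O(n^{-1})\big).
\]
If $\liminf\gamma>0$ and $a=a_n$ is bounded, then $(\log\zeta-\Lambda'(a))/\sqrt{2\gamma}\Rightarrow\cN(0,1)$ under $\P_a$.
\end{lemma}

\begin{proof}
The moments of the chi-squared law give $\Lambda''(a)=L\psi'(n/2+a)$, where $\psi'(x)=x^{-1}+O(x^{-2})$ is the trigamma function. The other two estimates follow from $\Lambda(0)=\Lambda(1)=0$. By Taylor's formula, the logarithmic moment generating function of the standardized variable tends to $s^2/2$.
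\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shallow}]
\emph{Moment bounds.} Fix $k$ and $r\ge2$ in \eqref{eq:chain}. By Lemma \ref{lem:tilt}, the diagonal entries of $M^{(j)}$, and hence all entries, have bounded moments for $j\le L$. The increments of the martingale $M^{(j)}$ are therefore $O(n^{-1/2})$ in $L^r$. Burkholder's inequality gives $\|M^{(j)}-I\|_{L^r}=O(\sqrt\gamma)$.

Next, $\|(M^{(j)})^{1/2}-I\|\le\|M^{(j)}-I\|$. So the martingale differences $M^{(j)}-M^{(j-1)}-(S_j-I)$ are $O(\sqrt{\gamma/n})$ in $L^r$. Thus
\begin{equation}\label{eq:linear}
\|M^{(L)}-I\|_{L^r}=O(\sqrt\gamma),\qquad\Big\|M^{(L)}-I-\sum_{j\le L}(S_j-I)\Big\|_{L^r}=O(\gamma).
\end{equation}

\emph{The scale.} Let $\sigma^2=\operatorname{Var}\zeta=(1+2/n)^L-1\sim e^{2\gamma}-1\asymp\gamma$. By \eqref{eq:linear} and the Paley--Zygmund inequality, $\P(|\zeta-1|\ge\sigma/2)$ is bounded below. Then \eqref{eq:delta} gives $m\delta^2\asymp\gamma$. Moreover,
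\[
0\le1-\frac{m\delta^2}{\sigma^2}\le\frac{\E|\zeta-1|^3}{\sigma^2(1+m\delta)}\le\frac{C\sqrt\gamma}{1+\sqrt{m\gamma}}\le C(\gamma/m)^{1/4}.
\]
From now on $\delta\to0$, so $m\delta^2\sim\sigma^2$.

\emph{Fixed corners.} Let $\Xi=(W-I)/\delta$. Its entries are bounded in every $L^r$, by \eqref{eq:linear} and independence. Each fixed $k\times k$ corner of $\Xi$ is asymptotically a centered Gaussian matrix. If $\gamma_*>0$, this is Lyapunov's theorem, since $m\to\infty$. If $\gamma_*=0$, then by \eqref{eq:linear} the corner is within $O(\sqrt\gamma)$ in $L^2$ of a normalized sum of $mLn$ i.i.d.\ copies of $gg^\top-I$, where $g\sim\cN(0,I_k)$.

Invariance gives $\E\Xi_{11}^2=\E\Xi_{11}\Xi_{22}+2\E\Xi_{12}^2$. It also shows that distinct entries above the diagonal are uncorrelated. Together with \eqref{eq:moments}, this yields
\[
\E\Xi_{11}^2\to1,\qquad\E\Xi_{12}^2=\frac{(1+2/n)^L-(1-1/n)^L}{3m\delta^2}\to v,\qquad\E\Xi_{11}\Xi_{22}\to1-2v.
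\]
In particular $(\cZ-1)/\delta\Rightarrow\cN(0,1)$.

\emph{Traces.} Let $q\to\infty$, and recall that $V=\Xi/q$. By exchangeability, $\tr V$ is within $O(k^{-1/2})$ in $L^2$ of $k^{-1}\sum_{a\le k}\Xi_{aa}$. The latter converges in law to $\cN(0,1-2v+2v/k)$, so $\tr V\Rightarrow\cN(0,1-2v)$. Index tuples with a repeated index form a fraction $O(1/q)$ of all tuples. Hence
\begin{align*}
\E\tr V^2&=\E\Xi_{12}^2+O(1/q)\to v,\\
\E(\tr V^2)^2&=\E\Xi_{12}^2\Xi_{34}^2+O(1/q)\to v^2,\\
\E\tr V^4&=\E\Xi_{12}\Xi_{23}\Xi_{34}\Xi_{41}+O(1/q)\to0.
\end{align*}
So $\tr V^2\to v$ and $\|V\|\to0$ in probability, which proves \eqref{eq:goal}.
\end{proof}

\section{Proof of Proposition \ref{prop:deep}: Diverging depth-to-width ratio}\label{sec:deep}

Put $\omega(x):=\min\{x^2,x\}$. To a nonnegative random variable $y$, which may depend on $n$, we attach the measure
\[
\rho_y(dx):=m\,\omega(x)\,\P(y\in dx)
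\]
on the compact space $[0,\infty]$. This is a variant of Feller's canonical measure. Part (ii) of the next lemma is a case of the classical limit theory of triangular arrays \cite[Ch.~XVII]{Feller}.

\begin{lemma}\label{lem:array}
Suppose that $\rho_y$ converges weakly to a finite measure $\rho$.
\begin{enumerate}
\item[(i)] If $y'\ge0$ and $m\E(y-y')^2\to0$, then $\rho_{y'}\to\rho$.
\item[(ii)] Let $m\to\infty$ and $m(\E y)^2\to0$, and let $y_1,\dots,y_m$ be i.i.d.\ copies of $y$. Then the sequence $\big(\sum_i(y_i-\E y),\sum_iy_i^2,\sum_iy_i^3,\dots\big)$ converges in law to
\begin{itemize}
\item $(\cN(0,s),s,0,\dots)$, if $\rho$ is a mass $s$ at $0$;
\item the compensated sum and the power sums of a Poisson process of intensity $cx^{-1-\alpha}dx$, if $\rho=c\,\omega(x)x^{-1-\alpha}dx$ with $1<\alpha<2$;
\item $(-1,0,0,\dots)$, if $\rho$ is the unit mass at $\infty$.
\end{itemize}
\end{enumerate}
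\end{lemma}

\begin{proof}
(i) Let $\phi$ be Lipschitz and constant near $0$ and near $\infty$. Then
\[
|(\omega\phi)(y)-(\omega\phi)(y')|\le C|y-y'|\big(\sqrt{\omega(y)}+|y-y'|\big).
\]
Multiply by $m$, take expectations and use Cauchy--Schwarz. Such $\phi$ include the constants and are dense in $C[0,\infty]$.

(ii) Fix $\epsilon<1<R$. The points in $(\epsilon,R]$ converge to a Poisson process of intensity $\rho/\omega$. With probability $1-O(1/R)$ there is no point above $R$, and this range contributes $-\rho_y(R,\infty]$ through the centering. For the points in $[0,\epsilon]$, the centered sum has variance $\rho_y[0,\epsilon]+o(1)$. Their sum of squares has mean $\rho_y[0,\epsilon]$ and variance $O(\epsilon^2)$, and their higher power sums have mean $O(\epsilon)$. In the first case their centered sum satisfies Lindeberg's condition. Let $n\to\infty$, and then $\epsilon\to0$ and $R\to\infty$.
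\end{proof}

\subsection{The scalar partition function}

\begin{proof}[Proof of Proposition \ref{prop:deep}(i)]
For now allow any $z\in[-\infty,\infty]$. Lemma \ref{lem:tilt} gives $\P_1(\zeta\le cm)\to\Phi(z)$ for every fixed $c>0$. It follows that
\[
m\P(\zeta>m)=\E_1\big[\tfrac m\zeta\ind_{\zeta>m}\big]\to0,\qquad\tfrac1m\E[\zeta^2\ind_{\zeta\le m}]=\E_1\big[\tfrac\zeta m\ind_{\zeta\le m}\big]\to0,
\]
and that $\E[\zeta\ind_{\zeta\le m}]\to\Phi(z)$. Truncation at $m$ and Chebyshev's inequality give $\cZ\to\Phi(z)$. If $m\to\infty$, the same facts give
\[
\frac1{mc^2}\E\min\{(\zeta-1)^2,(1+mc)|\zeta-1|\}\to\frac{1-\Phi(z)}c.
\]
By monotonicity in $c$, we get $\delta\to1-\Phi(z)$ in this case. For arbitrary $m$, we have $\zeta\to0$ in probability, so
\begin{equation}\label{eq:lower}
m\delta^2\ge\E\omega(|\zeta-1|)\ge1-o(1).
\end{equation}
This bounds $\delta$ from below along any subsequence on which $m$ is bounded.
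\end{proof}

For the rest of the section assume that $z=\infty$ and $\beta\to\beta_*$. Then $m\to\infty$ and $\beta_*\le\sqrt2$, and the proof above gives $\delta\to0$. Put $b:=m\delta$.

\begin{lemma}\label{lem:scalar}
We have $m/b^2\to0$. The measure $\rho_{\zeta/b}$ converges to
\[
\rho:=\begin{cases}
\text{the unit mass at }0&\text{if }\beta_*\le1/\sqrt2,\\
(\alpha-1)(2-\alpha)\,\omega(x)x^{-1-\alpha}dx&\text{if }1/\sqrt2<\beta_*<\sqrt2,\\
\text{the unit mass at }\infty&\text{if }\beta_*=\sqrt2.
\end{cases}
\]
The estimates \eqref{eq:deltaasym} and \eqref{eq:deltasharp} hold in their stated ranges.
\end{lemma}

\begin{proof}
By \eqref{eq:lower}, $b\to\infty$. Since $\zeta\to\infty$ in $\P_1$-probability, \eqref{eq:delta} then gives
\[
b^2/m\ge\tfrac14\E_1[\min\{\zeta,b\}\ind_{\zeta\ge2}]\to\infty.
\]
It also gives $m\E\omega(|\zeta-1|/b)\to1$. Applying Lemma \ref{lem:array}(i) along subsequences, we see that the total mass of $\rho_{\zeta/b}$ tends to one.

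Put $u=\log b$. We have
\begin{equation}\label{eq:missing}
\rho_{\zeta/b}(1,\infty]=\delta^{-1}\P_1(\zeta>b).
\end{equation}
So $\P_1(\zeta>b)\to0$, and $(u-\mu)/\sqrt\gamma\to\infty$. Pass to a subsequence along which $u/\gamma\to2a-1$ for some $a\in[1,\infty]$.

\emph{Case $a>2$.} Under $\P_2$ we have $\gamma^{-1}\log\zeta\to3$, so $\zeta/b\to0$ in probability. Moreover,
\[
\rho_{\zeta/b}(dx)=\frac{m\E\zeta^2}{b^2}\min\{1,x^{-1}\}\,\P_2(\zeta/b\in dx).
\]
Hence $b^2\sim m\E\zeta^2$, and the limit is the unit mass at $0$. This is the first line of \eqref{eq:deltaasym}. Also $\gamma^{-1}\log m\to4a-4>4$, so $\beta_*<1/\sqrt2$.

\emph{Case $1\le a\le2$.} The density $f$ of $\log\zeta$ is log-concave, as it is a convolution of densities proportional to $\exp(\frac n2(y-e^y))$. Its exponential tilts are also log-concave. Log-concave densities that converge weakly to the normal law converge uniformly \cite[Proposition~2]{CS}. Apply this and Lemma \ref{lem:tilt} under $\P_{a_n}$, where $\Lambda'(a_n)=u$ and thus $a_n\to a$. Uniformly for bounded $y$, we get
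\begin{equation}\label{eq:local}
\frac{f(u+y)}{f(u)}\to e^{-ay},\qquad f(u)\sim\frac{e^{\Lambda(a_n)-a_nu}}{\sqrt{4\pi\gamma}}=\frac{e^{-(u+\gamma)^2/(4\gamma)+O(\gamma/n)}}{\sqrt{4\pi\gamma}}.
\end{equation}
In the variable $y=\log x$, the measure $\rho_{\zeta/b}$ has density $mf(u)k_n(y)$, where
\[
k_n(y):=\omega(e^y)\frac{f(u+y)}{f(u)}\ \to\ \min\{e^{(2-a)y},e^{(1-a)y}\}.
\]
Each $k_n$ is log-concave. On any half-line where the limit decays exponentially, the $k_n$ therefore have a common integrable bound for large $n$.

If $1<a<2$, dominated convergence gives $mf(u)\to(a-1)(2-a)$ and the stated density with $\alpha=a$. If $a=1$ or $a=2$, the limit of $k_n$ is not integrable, so $mf(u)\to0$ by Fatou's lemma. All the mass then escapes to $x=\infty$ when $a=1$, and to $x=0$ when $a=2$.

We now identify $a$. The bound $mf(u)=O(1)$ and \eqref{eq:local} give $\log m\le(a^2+o(1))\gamma$. Conversely, $\omega(x)\le x^a$ gives $1-o(1)\le me^{\Lambda(a)-au}$, so $\log m\ge(a^2-o(1))\gamma$. Thus $a=\sqrt2/\beta_*$. The value of $\beta_*$ therefore decides which case occurs, and the limit does not depend on the subsequence.

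It remains to evaluate $\delta$ in the second case. We have $\log(1/\delta)=\log m-u=((a-1)^2+o(1))\gamma$, which is \eqref{eq:deltaasym} when $a>1$. When $a=1$, \eqref{eq:missing} gives $\delta\sim\P_1(\log\zeta>u)$, where $\sqrt\gamma\ll u-\mu\ll\gamma$. By the estimate for $\Lambda''$ and the G\"artner--Ellis theorem,
\[
\log(1/\delta)\sim(u-\mu)^2/(4\gamma)=o(u-\mu).
\]
So $u-\mu\sim\log m-\mu$, and \eqref{eq:deltaasym} follows again. Finally, let $1<a<2$ and $\gamma=o(n)$. Solving $mf(u)\to(a-1)(2-a)$ with \eqref{eq:local} gives
\[
u+\gamma=2\sqrt{\gamma\log m}-\frac\beta{\sqrt2}\log\big((a-1)(2-a)\sqrt{4\pi\gamma}\,\big)+o(1),
\]
which is \eqref{eq:deltasharp}.
\end{proof}

\subsection{The size of one summand}

Let $q\to\infty$. Put $J_i:=M_i/(qb)$ and $x_i:=\tr J_i$, so that $V=\sum_i(J_i-\E J_i)$ and $\E x_i=1/b$. By invariance, we may take the eigenvectors of $J_i$ to be Haar distributed and independent of its eigenvalues. Let $w_i$ be the top eigenvector, and put $x_i':=x_i-\|J_i\|$.

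Since $\tr J_1^2\le\|J_1\|x_1$, the last identity in \eqref{eq:moments} gives
\begin{equation}\label{eq:rankone}
m\E x_1'^2\le m\E\big[x_1^2-\tr J_1^2\big]=\frac m{q^2b^2}\sum_{k\ne l}\E[M_{kk}M_{ll}-M_{kl}^2]\le\frac m{b^2}\to0.
\end{equation}
So all the summands are close to rank one.

\begin{lemma}\label{lem:deconv}
The measure $\rho_{x_1}$ converges. In the three cases of Lemma \ref{lem:scalar}, its limit is respectively the mass $1/3$ at $0$, the measure $c_\alpha\omega(x)x^{-1-\alpha}dx$, and the unit mass at $\infty$.
\end{lemma}

\begin{proof}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $J_1$. Let $Q_l$ be $q$ times the squared first coordinate of the $l$-th eigenvector, so that $\E Q_l^2\le3$. Then
\[
M_{11}/b-x_1Q_1=\sum_{l\ge2}\lambda_l(Q_l-Q_1)
\]
has second moment at most $12\E x_1'^2$. By \eqref{eq:rankone} and Lemmas \ref{lem:array}(i) and \ref{lem:scalar}, we get $\rho_{x_1Q_1}\to\rho$.

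The variable $Q_1$ is independent of $x_1$, and it converges to $\xi_1^2$ in law and in all moments. Since $\omega(xQ)\ge\omega(x)\omega(Q)$, the measures $\rho_{x_1}$ have bounded mass. Consider a subsequential limit. Let it have masses $s_0$ and $s_\infty$ at the endpoints, and equal $\omega(x)\nu(dx)$ on $(0,\infty)$.

For $\phi\in C[0,\infty]$, uniformly in $x\in(0,\infty)$,
\[
\frac{\E(\omega\phi)(xQ_1)}{\omega(x)}\ \to\ \frac{\E(\omega\phi)(x\xi_1^2)}{\omega(x)}.
\]
Indeed, $\omega(xQ)/\omega(x)\le Q+Q^2$, and both $\phi$ and $\log\omega$ are uniformly continuous functions of $\log x$. The right side extends continuously to $[0,\infty]$, with values $3\phi(0)$ and $\phi(\infty)$ at the endpoints. Consequently $\rho\{0\}=3s_0$ and $\rho\{\infty\}=s_\infty$. On $(0,\infty)$, the measure $\rho/\omega$ has density
\[
y\mapsto\int(2\pi xy)^{-1/2}e^{-y/(2x)}\,\nu(dx).
\]
By uniqueness of Laplace transforms, this density determines $\nu$. For $\nu=cx^{-1-\alpha}dx$ it equals $c\,\E|\xi_1|^{2\alpha}y^{-1-\alpha}$. This identifies the limit in all three cases.
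\end{proof}

\subsection{Proof body of Proposition \ref{prop:deep}(ii)}

By Lemmas \ref{lem:array}(ii) and \ref{lem:scalar}, $(\cZ-1)/\delta$ converges in law to $\cN(0,1)$, to a nondegenerate stable law, or to $-1$. None of these has an atom at $0$.

Now let $q\to\infty$. We have $\tr V=\sum_i(x_i-\E x_i)$. Lemmas \ref{lem:array}(ii) and \ref{lem:deconv} give
\[
\Big(\tr V,\ \sum_ix_i^2,\ \sum_ix_i^3,\dots\Big)\Rightarrow(P_k)_{k\ge1}.
\]
It remains to show that $\tr V^k-\sum_ix_i^k\to0$ for $k\ge2$ and that $\|V_-\|\to0$, both in probability.

For $\tau>0$, put $e_\tau=\E[x_1\ind_{x_1\le\tau}]\le1/b$, and define
\[
K_i:=J_i\ind_{x_i\le\tau}-\frac{e_\tau}qI,\qquad V_\tau:=\sum_iK_i.
\]
The $K_i$ are independent, invariant and centered, and $\|K_i\|\le\tau$. Both $m\E\tr K_1^2$ and $m\E(\tr K_1)^2$ are at most $C\max\{1,\tau\}$. We have
\begin{equation}\label{eq:split}
V=V_\tau+\sum_{i:\,x_i>\tau}J_i-\frac{m\E[x_1\ind_{x_1>\tau}]}q\,I.
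\end{equation}
For fixed $\tau$, the last term has Frobenius norm $O(q^{-1/2})$.

\emph{The second power.} Take $\tau$ large. The middle sum in \eqref{eq:split} is empty with probability $1-O(1/\tau)$. Let $K^0$ be the traceless part of $K_1$. The orthogonal group acts irreducibly on traceless symmetric matrices, so
\[
\E(\tr K_1K_2)^2=\frac{(\E(\tr K_1)^2)^2}{q^2}+\frac{(\E\|K^0\|_F^2)^2}{q(q+1)/2-1}=O_\tau(m^{-2}q^{-2}).
\]
The variables $\tr K_iK_j$ with $i<j$ are centered and uncorrelated. Hence $\sum_{i\ne j}\tr K_iK_j\to0$ in $L^2$. For the diagonal terms, \eqref{eq:rankone} gives
\[
\E\Big|\sum_i\tr K_i^2-\sum_ix_i^2\ind_{x_i\le\tau}\Big|\le\frac m{b^2}+\frac{3me_\tau^2}q\to0.
\]
Letting $\tau\to\infty$ proves that $\tr V^2-\sum_ix_i^2\to0$.

\emph{Eigenvalues and higher powers.} Take $\tau<1$. Since $\E K_1^2$ is a multiple of the identity and $\tr(K_1K_2)^2\le\tr K_1^2K_2^2$,
\[
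\E\|V_\tau\|^4\le\E\tr V_\tau^4\le m\E\tr K_1^4+\frac3q\big(m\E\tr K_1^2\big)^2\le C(\tau^2+q^{-1}).
\]
The number of indices with $x_i>\tau$ is tight, and so is $\max_ix_i$. Given the spectra, the corresponding $w_i$ are independent uniform unit vectors, so they are asymptotically orthonormal. By \eqref{eq:rankone}, $\max_i\|J_i-x_iw_iw_i^\top\|\le\max_ix_i'\to0$ in probability.

List the eigenvalues $\lambda_j(V)$ and the numbers $x_{(j)}$ in decreasing order, and pad both lists with zeros. Apply Weyl's inequality to \eqref{eq:split}, and let $n\to\infty$ and then $\tau\to0$. This gives
\[
\sup_j|\lambda_j(V)-x_{(j)}|\to0\quad\text{in probability}.
\]
In particular $\|V_-\|\to0$. Both lists have tight $\ell^2$ norms, so $\tr V^k-\sum_ix_i^k\to0$ for every $k\ge3$. \qed

\section{Proofs for the main results}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:threshold}}

It suffices to argue along subsequences. We may therefore assume that $\gamma$, $\beta$, $m$, $\delta$ and $(\log m-\mu)/\sqrt\gamma$ converge in the extended real line.

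(i) Choose $k\le n$ with $k\to\infty$ and $k^2pq\delta^2\to0$. Replacing $p$ and $q$ by $\max\{p,k\}$ and $\max\{q,k\}$ cannot decrease $D_{p,q}$, so we may assume that $q\to\infty$. Since $\delta\to0$, either Proposition \ref{prop:shallow} or Proposition \ref{prop:deep}(ii) gives \eqref{eq:goal}. Then $H=\sqrt{pq}\,\delta V$ satisfies the hypotheses of Proposition \ref{prop:mixture} with all $h_k=0$. Hence $D_{p,q}\to0$.

(ii) As $\delta\le3$, we have $pq\to\infty$ and so $p\to\infty$. By Lemma \ref{lem:test}, it is enough to show that $\sqrt{pq}\,|\cZ-1|\to\infty$ in probability. There are three cases.
\begin{itemize}
\item If $\delta\to0$, then $(\cZ-1)/\delta$ has a limit law with no atom at $0$, by Propositions \ref{prop:shallow} and \ref{prop:deep}.
\item If $\lim\delta>0$ and $\gamma\to\infty$, then $\cZ\to\Phi(z)<1$, by Proposition \ref{prop:deep}.
\item If $\lim\delta>0$ and $\gamma=O(1)$, then $m$ is eventually constant and $\lim\gamma>0$. By Lemma \ref{lem:tilt}, $\cZ$ converges in law to an average of $m$ independent log-normal variables, which has no atom at $1$.
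\end{itemize}
The claim follows in each case. \qed

\subsection{Proof of Theorem \ref{thm:window}}

The assumptions force $\delta\to0$. If $\gamma_*=\infty$, Proposition \ref{prop:deep}(i) then shows that $(\log m-\mu)/\sqrt\gamma\to\infty$, and hence $\beta_*\le\sqrt2$. So \eqref{eq:goal} holds, by Proposition \ref{prop:shallow} or Proposition \ref{prop:deep}(ii). Apply Proposition \ref{prop:mixture} to $H=\sqrt{pq}\,\delta V$, with $h_k=t^kP_k$. \qed

\subsection{Proof of Corollary \ref{cor:whole}}

We apply Theorem \ref{thm:threshold} with $p=q=n$. In case (i), Proposition \ref{prop:shallow} gives $n^2\delta^2\asymp nN/m$. In case (ii) we have $\beta^2\to2g/a$. Proposition \ref{prop:deep}, applied along subsequences, gives
\[
\frac{\log(1/\delta)}{\log n}\ \to\
\begin{cases}
0&\text{if }a\le g,\\
(\sqrt a-\sqrt g)^2&\text{if }g<a\le4g,\\
a/2-g&\text{if }a>4g.
\end{cases}
\]
The right side is continuous and nondecreasing in $a$, and it equals $1$ only at $a=a_*(g)$. In case (iii) we have $\beta\to\sqrt2$, and the same proposition gives $\log(1/\delta)/\log n\to\max\{a,0\}^2/4$. This crosses $1$ at $a=2$. \qed

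\end{document}
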